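# On the mirror correlation of detrended walks and the slopes of the DFA and DCCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Detrended Fluctuation Analysis (DFA) removes a polynomial of degree $\nu+1$ from each box of an integrated time series and keeps only the length of the residual vector. We ask how this vector is correlated with its own mirror image. For every trend-stationary process with finite variance and at every box size, this correlation, pooled over two consecutive sizes and multiplied by $(-1)^\nu(\nu+2)$, is exactly the local scaling exponent. The result comes from an identity that holds for every data set when the boxes overlap. From it we obtain a characterization of DFA scaling, sharp bounds for the local exponent, and the exact joint range of the Detrended Cross-Correlation Analysis (DCCA) coefficient at two box sizes. We also obtain an asymptotically normal estimator of the Hurst exponent that uses a single box size, and a recurrence linking all detrending degrees.

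## 1. Introduction

The scaling behavior of a time series is usually measured by computing a variance at many scales and reading a slope from a log-log plot. The DFA of Peng et al. [11] does this in the presence of trends. Its variance at a given scale is the mean square of the *detrended walks*, the residuals of local polynomial fits to the integrated series. The same residuals, computed for two series, give the detrended covariance [13] and the coefficient $\rho_{DCCA}$ [17].

Much is known about these quantities one scale at a time. The expected DFA is a weighted sum of autocovariances [4, 5, 9], with finite-sample weights computed degree by degree. Its frequency response is studied in [6, 7]. Using an approximation of that response, Kiyono [6] argues that the exponents detectable from power-law spectra lie between $0$ and the degree of the fit plus one. Bardet and Kammoun [1] give the limit theory of the log-log regression for Gaussian long-memory processes and linear fits. Local slopes based on overlapping boxes are used in practice [2]. For the DCCA, the known universal constraint is $|\rho_{DCCA}|\le1$ [12, 14].

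Our starting point is the work of Prass and Pumi [14], who treat overlapping boxes without specifying a model. They show that the detrended walks form a stationary sequence of vectors, and they identify the theoretical counterpart $\rho_{\mathcal E}$ of $\rho_{DCCA}$. They also note in passing that the detrending matrix is bisymmetric. Thus a detrended walk read backwards is the detrended walk of the reversed box, and one may ask: *what is the correlation between a detrended walk and its mirror image?*

We show that this correlation is, up to a known factor, the slope of the DFA plot. The slope is therefore encoded inside the boxes, in the balance between the even and odd parts of the residuals. Since a correlation is bounded, this restricts the shape of every DFA and DCCA curve. The local exponent always lies in $[-(\nu+2)/(4\nu+11),\,\nu+2)$, and neither constant can be improved. The Fisher transform of $\rho_{\mathcal E}$ moves at bounded speed in the logarithm of the box size, and we find exactly which pairs of values can occur. These statements are not asymptotic, and they hold for all degrees and all spectra.

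We are not aware of earlier work on the mirror correlation or on the joint range of the DCCA. The nearest idea is the classical relation between the variances of partial sums and the correlation of adjacent block sums, which gives the value $2^{2H-1}-1$ for fractional Gaussian noise. The increment ratio statistic [15] estimates memory from a single scale in a related way. Neither concerns the DFA.

Section 2 defines the coefficient and gives the results that hold for every sample. Section 3 treats stationary processes. Section 4 specializes to linear processes and discusses the role of $\nu$. All proofs are in the Appendix.

## 2. Detrended Mirror Correlation Coefficient

As in [14], the fitted polynomials have degree $\nu+1$, with $\nu\ge0$, and a box contains $m+1$ points. We abbreviate
$$p:=\nu+2,\qquad s:=m+1,\qquad s':=m'+1 .$$
Let $Q_s$ be the orthogonal projection of $\mathbb R^s$ onto the orthogonal complement of the polynomials of degree less than $p$, evaluated at $0,\dots,s-1$. Let $W_s$ be the matrix that reverses the order of the coordinates. These two matrices commute.

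Given samples $\{X_{k,t}\}_{t=1}^n$, $k\in\{1,2\}$, the integrated signals and the detrended walks are
$$R_{k,t}:=\sum_{j=1}^tX_{k,j},\qquad \mathcal E^{(s)}_{k,i}:=Q_s(R_{k,i},\dots,R_{k,i+m})^\top,\quad 1\le i\le n-m .$$
We omit $k$ when only one series is involved, and $(s)$ when the size is clear. The DFA and DCCA are given by
$$F^2_{k,DFA}(m):=\frac{\sum_i\|\mathcal E_{k,i}\|^2}{m(n-m)},\qquad F_{DCCA}(m):=\frac{\sum_i\mathcal E_{1,i}^\top\mathcal E_{2,i}}{m(n-m)},\qquad \rho_{DCCA}(m):=\frac{F_{DCCA}(m)}{F_{1,DFA}(m)F_{2,DFA}(m)} .$$
For a single series, put
$$T_s:=\sum_{i=1}^{n-m}\|\mathcal E_i\|^2,\qquad U_s:=(-1)^p\sum_{i=1}^{n-m}\mathcal E_i^\top W_s\mathcal E_i .$$
When $T_s>0$, we define the *detrended mirror correlation coefficient* by
$$\mu_{DFA}(m):=U_s/T_s\in[-1,1].$$

Let $\phi_{0,s},\dots,\phi_{s-1,s}$ be the orthonormal (discrete Chebyshev) polynomials on $\{0,\dots,s-1\}$, with positive leading coefficients. Set $c_{j,s}(i):=\sum_t\phi_{j,s}(t)R_{i+t}$ and $c_{s,s}(i):=0$. Since $W_s\phi_{j,s}=(-1)^j\phi_{j,s}$,
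$$\|\mathcal E_i\|^2=\sum_{j=p}^{s-1}c_{j,s}(i)^2,\qquad (-1)^p\mathcal E_i^\top W_s\mathcal E_i=\sum_{j=p}^{s-1}(-1)^{j-p}c_{j,s}(i)^2. \tag{1}$$
The next result needs no probabilistic assumption. In it, $T_s^\circ$ and $U_s^\circ$ denote the sums $T_s$ and $U_s$ with their first and last terms halved.

**Proposition 2.1 (Mirror identity).** *For every sample and every $p\le s<n$,*
$$sT_{s+1}-(s+1)T_s^\circ=p\,(U_{s+1}+U_s^\circ)+\Psi_s(n-s+1)-\Psi_s(1), \tag{2}$$
*where*
$$\Psi_s(i):=\sum_{j=p+1}^{s-1}\big\{j-(-1)^{j-p}p\big\}\sqrt{\frac{s^2-j^2}{4j^2-1}}\;c_{j-1,s}(i)\,c_{j,s}(i).$$
*Moreover, $|\Psi_s(i)|\le\frac s2\|\mathcal E^{(s)}_i\|^2$.*

However long the sample is, the remainder in (2) involves only its first and last boxes. This gives constraints on every empirical curve. Write
$$\Pi(m):=\binom{m+\nu+3}{2\nu+5}=\binom{s+p}{2p+1}.$$

**Corollary 2.1.** *Let $p\le m<m'<n$. Every sample with $F_{DFA}(m)>0$ satisfies*
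$$1\le\frac{m'F^2_{DFA}(m')}{mF^2_{DFA}(m)}\le\frac{(n-m)\,\Pi(m')}{(n-m')\,\Pi(m)} .$$
*For any two such samples, either $\rho_{DCCA}(m)=\rho_{DCCA}(m')=\pm1$, or both values lie in $(-1,1)$ and*
$$\big|\operatorname{artanh}\rho_{DCCA}(m')-\operatorname{artanh}\rho_{DCCA}(m)\big|\le\frac12\log\frac{(n-m)\,\Pi(m')}{(n-m')\,\Pi(m)} .$$

**Remark 2.1.** Overlapping is essential. Let $n\ge2m+2$, and let $Y_1$ and $Y_2$ be unit impulses at times $m+3$ and $m+2$. With non-overlapping boxes, $Y_2$ leaves no residual at size $m+1$, and $Y_1$ leaves none at size $m+2$. For the pair $(Y_1+Y_2,\,Y_1-Y_2)$, the non-overlapping coefficient then equals $1$ at $m$ and $-1$ at $m+1$.

## 3. Stationary processes and the meaning of $\mu_{DFA}$

In this section the processes are (jointly) weakly stationary. A polynomial trend of degree at most $\nu$ may be added, since it does not change the detrended walks [14, Proposition 2.1]. We call a process *nondegenerate* if its spectral measure $\Lambda$ is not concentrated at $0$. Define
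$$g_s:=\mathrm E\|\mathcal E_1^{(s)}\|^2=m\,\mathrm E\big(F^2_{DFA}(m)\big),\qquad u_s:=(-1)^p\,\mathrm E\big(\mathcal E_1^{(s)\top}W_s\mathcal E^{(s)}_1\big).$$
By the spectral representation,
$$g_s=\int_{0<|\lambda|\le\pi}\frac{G_s(\lambda)}{4\sin^2(\lambda/2)}\,\Lambda(d\lambda),\qquad G_s(\lambda):=\big\|Q_s(e^{\mathrm i\lambda t})_{t=0}^{s-1}\big\|^2. \tag{3}$$
For $s>p$ and $0<|\lambda|\le\pi$ we have $G_s(\lambda)>0$, because the $p$th difference of $e^{\mathrm i\lambda t}$ does not vanish. Hence, for a nondegenerate process and $m\ge p$, we can define the theoretical counterpart of $\mu_{DFA}$ and the *local exponent* by
$$\mu_{\mathcal E}(m):=\frac{u_s}{g_s},\qquad H_{loc}(m):=\frac{s\,g_{s+1}-(s+1)\,g_s}{g_s+g_{s+1}} .$$
The second definition is equivalent to
$$\frac{g_{s+1}}{g_s}=\frac{s+1+H_{loc}(m)}{s-H_{loc}(m)} . \tag{4}$$
The following theorem answers our question.

**Theorem 3.1.** *For every stationary process and every $s\ge p$,*
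$$s\,g_{s+1}-(s+1)\,g_s=p\,(u_s+u_{s+1}). \tag{5}$$
*In particular, for a nondegenerate process and $m\ge p$,*
$$H_{loc}(m)=(\nu+2)\,\frac{g_s\,\mu_{\mathcal E}(m)+g_{s+1}\,\mu_{\mathcal E}(m+1)}{g_s+g_{s+1}} .$$
*For two jointly stationary processes, (5) also holds with $g_s$ and $u_s$ replaced by $\mathrm E(\mathcal E_{1,1}^\top\mathcal E_{2,1})$ and $(-1)^p\mathrm E(\mathcal E_{1,1}^\top W_s\mathcal E_{2,1})$.*

Thus $|H_{loc}|\le p$. By (4), the slope of $\log\sqrt{g_s/s}$ against $\log s$ between two consecutive sizes is then $H_{loc}(m)+O(m^{-2})$, uniformly over all processes. This justifies the name local exponent.

**Remark 3.1.** For standard white noise and $\nu=0$, a direct computation gives $g_3=u_3=1/3$, $g_4=4/5$ and $u_4=1/5$. At $s=3$, both sides of (5) equal $16/15$.

Recall that a positive sequence $a_m$ is regularly varying with index $\alpha$ if $a_{\lfloor cm\rfloor}/a_m\to c^\alpha$ for all $c>1$. The next result shows that DFA scaling is the same thing as convergence of the mirror correlation, with no pooling and no spectral assumption.

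**Theorem 3.2.** *Let $H>0$. For a nondegenerate stationary process, $\mathrm E(F^2_{DFA}(m))$ is regularly varying with index $2H$ if, and only if,*
$$\mu_{\mathcal E}(m)\longrightarrow\frac H{\nu+2},\qquad\text{as } m\to\infty .$$

The restriction $H>0$ is needed. If $X_t=(-1)^tZ$ with $Z$ standard normal, the expected DFA has a positive limit, while $\mu_{\mathcal E}(m)$ alternates between $1$ and $-1$.

The lower bound $H_{loc}\ge-p$ is far from optimal. To improve it we need the frequency response in closed form. Let $C^{(a)}_l$ be the Gegenbauer polynomials, with $C^{(a)}_{-1}=0$. For $\theta:=\lambda/2\in(0,\pi/2]$ and $1\le j\le s$, put
$$(x_j,y_j):=j!\sqrt{\frac{(s-j)!}{(s+j)!}}\,(2\sin\theta)^j\Big(C^{(j+1)}_{s-j}(\cos\theta),\ C^{(j+1)}_{s-j-1}(\cos\theta)\Big).$$

**Lemma 3.1.** *For $s>p$,*
$$sG_{s+1}-(s+1)G_s=p\,(x_p^2-y_p^2),\qquad G_{s+1}-G_s=x_p^2+y_p^2-2x_py_p\cos\theta .$$
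*Consequently, $G_s(\lambda)=(s-p)x_p^2-2s\,x_py_p\cos\theta+(s+p)y_p^2$.*

**Theorem 3.3.** *For every nondegenerate stationary process and every $m\ge p$,*
$$-\frac{\nu+2}{4\nu+11}\le H_{loc}(m)<\nu+2 .$$
*For each $m$, the upper bound is approached by stationary sinusoids whose frequency tends to $0$. The lower bound is attained at $m=p$ by $X_t=(-1)^tZ$.*

A theoretical DFA curve can therefore decrease, but its local exponent stays above $-1/4$. This is the best constant valid for all $\nu$.

We now turn to the coefficient introduced in [14],
$$\rho_{\mathcal E}(m):=\frac{\mathrm E(F_{DCCA}(m))}{\sqrt{\mathrm E(F^2_{1,DFA}(m))\,\mathrm E(F^2_{2,DFA}(m))}} .$$
For $p\le m<m'$, let
$$L(m,m'):=\frac12\log\Big\{\frac{\Pi(m')}{\Pi(m)}\,\sup_{0<\lambda\le\pi}\frac{G_s(\lambda)}{G_{s'}(\lambda)}\Big\}.$$
By Lemma 3.1, computing $L$ only requires maximizing an explicit function of one variable.

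**Theorem 3.4.** *Let $p\le m<m'$. Over all jointly stationary pairs of nondegenerate processes, the set of values of $(\rho_{\mathcal E}(m),\rho_{\mathcal E}(m'))$ is exactly*
$$\big\{(r,r')\in(-1,1)^2:\ |\operatorname{artanh}r'-\operatorname{artanh}r|<L(m,m')\big\}\ \cup\ \{(1,1),(-1,-1)\}.$$
*Moreover,*
$$(\nu+2)\log\frac{m'+2}{m+2}\ \le\ L(m,m')\ \le\ \Big(\nu+2+\frac{\nu+2}{4\nu+11}\Big)\log\frac{m'-\nu-1}{m-\nu-1}. \tag{6}$$

For example, with linear fits, $\rho_{\mathcal E}$ cannot pass from $0.9$ to $-0.9$ unless $(m'-1)/(m-1)>19^{11/24}>3.85$. By (6), for large boxes the top speed of the Fisher transform per unit of $\log m$ lies between $\nu+2$ and $\nu+9/4$. The degree of the fit, which is chosen to remove trends, thus also sets how well the DCCA can separate nearby scales.

## 4. Special cases

Theorem 3.2 suggests estimating the Hurst exponent from a single box size, with no regression, by
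$$\widehat H(m):=(\nu+2)\,\mu_{DFA}(m).$$
We study this estimator for processes with spectral density
$$f(\lambda)=|\lambda|^{1-2H}f^*(\lambda),\qquad 0<H<1, \tag{7}$$
where $f^*$ is bounded, and is continuous and positive at $0$. This covers antipersistence, short memory and long memory. With $\mathsf j_l$ denoting the spherical Bessel functions, let
$$G(x):=1-\sum_{l=0}^{p-1}(2l+1)\,\mathsf j_l(x)^2 .$$

**Theorem 4.1.** *Let $X_t=\sum_{j\in\mathbb Z}\psi_j\varepsilon_{t-j}$, where $\sum_j\psi_j^2<\infty$ and the $\varepsilon_t$ are i.i.d. with mean $0$, variance $1$ and finite fourth moment. Suppose that (7) holds, that $m\to\infty$ and that $m/n\to0$. Then $(\nu+2)\mu_{\mathcal E}(m)\to H$ and*
$$\sqrt{n/m}\,\big\{\widehat H(m)-(\nu+2)\mu_{\mathcal E}(m)\big\}\overset{d}{\longrightarrow}\mathcal N\big(0,\sigma^2_\nu(H)\big),$$
*where*
$$\sigma_\nu^2(H)=\pi\,\frac{\int_0^\infty\{xG'(x)/2-HG(x)\}^2x^{-2-4H}\,dx}{\big\{\int_0^\infty G(x)\,x^{-1-2H}\,dx\big\}^2}.$$
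*In particular, $\widehat H(m)$ is consistent. For linear fits and short memory, $\sigma_0^2(1/2)=5/44$.*

The limiting variance depends neither on $f^*$ nor on the law of the innovations. The centering can be replaced by $H$ when the bias is $o(\sqrt{m/n})$. The size of the bias depends on the smoothness of $f^*$, and we do not study it here.

### 4.1. Changing the degree of the fit

Section 4.1 of [14] notes that the exact analysis there has to be redone for each $\nu$, and explores higher degrees by simulation. The mirror identity ties the degrees together. Write $g_s^{[p]}$ for the value of $g_s$ when $p$ coefficients are fitted.

**Corollary 4.1.** *For every stationary process and every $s>p$,*
$$\frac{(s+p+1)\,g^{[p+1]}_{s+1}-(s-p)\,g^{[p+1]}_s}{p+1}=\frac{(s+p+1)\,g^{[p]}_s-(s-p)\,g^{[p]}_{s+1}}{p}. \tag{8}$$
*The same recurrence holds for $m\,\mathrm E(F_{DCCA}(m))$. Under (7),*
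$$\frac{g_s^{[p+1]}}{g_s^{[p]}}\longrightarrow\frac{(p+1)(p-H)}{p\,(p+1+H)},\qquad\text{as } s\to\infty. \tag{9}$$
*If the autocovariances and the cross-covariance $\gamma_{1,2}$ of a jointly stationary pair are absolutely summable, then*
$$\frac{\mathrm E(F_{DCCA}(m))}{m}\longrightarrow\frac{\nu+2}{2(2\nu+3)(2\nu+5)}\sum_{h\in\mathbb Z}\gamma_{1,2}(h). \tag{10}$$

Since $g^{[p+1]}_{p+1}=0$, recurrence (8) produces the theoretical curves of all degrees from the curve with linear fits. Formula (10) includes the DFA, by taking two equal series, and extends Theorem 4.1 of [14] to every $\nu$. Its constants agree with the values computed for individual degrees in [9], such as $5/198$ and $3/143$ for $\nu=3$ and $\nu=4$. They cancel in $\rho_{\mathcal E}(m)$, whose limit is therefore the same for every $\nu$ when both long-run variances are positive.

## Appendix: Proofs

We begin with two relations between a box of size $s+1$ and its two sub-boxes of size $s$. They are contiguous relations of a classical type, and we prove them in the normalization that we need. Fix $i$. For $1\le j\le s$ and $\delta\in\{0,1\}$, let
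$$\xi_j:=\sqrt{\tfrac{s+j+1}{2j+1}}\,c_{j,s+1}(i),\qquad \eta_j^\delta:=\sqrt{\tfrac{s-j}{2j+1}}\,c_{j,s}(i+\delta),$$
$$\tilde\xi_j:=\sqrt{\tfrac{s-j+1}{2j-1}}\,c_{j-1,s+1}(i),\qquad \tilde\eta_j^\delta:=\sqrt{\tfrac{s+j}{2j-1}}\,c_{j-1,s}(i+\delta).$$

**Lemma A.1.** *For any real or complex $R_i,\dots,R_{i+s}$,*
$$\xi_j-\tilde\xi_j=\eta_j^0-\tilde\eta_j^0,\qquad \xi_j+\tilde\xi_j=\eta_j^1+\tilde\eta_j^1. \tag{11}$$

**Proof.** By linearity it suffices to take $R_{i+t}=z^t$. For $j<s$, the Rodrigues formula [16, Section 2.8] states that
$$\Delta^j\Big[\binom tj\binom{t-s}j\Big]=\frac1{j!}\sqrt{\frac{(s+j)!}{(2j+1)(s-j-1)!}}\;\phi_{j,s}(t),$$
where $\Delta$ is the forward difference. Multiply by $z^t$, sum over $0\le t<s$, and call the result $b_{j,s}$. The expression in brackets vanishes at $0,\dots,j-1$ and at $s,\dots,s+j-1$, so summation by parts leaves no boundary terms. With $\Phi(\zeta):=\{(1-\zeta)(1-z\zeta)\}^{-1}$, we get
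$$b_{j,s}=(z-1)^j\sum_{l=0}^{s-1-j}\binom{l+j}j\binom{s-1-l}jz^l=(z-1)^j\,[\zeta^{s-1-j}]\,\Phi^{j+1}. \tag{12}$$
This also holds for $j=s$, with $b_{s,s}:=0$. Differentiation in $\zeta$ gives
$$(1-\zeta)(\Phi^j)'-2j\Phi^j=j(z-1)(1-\zeta)\Phi^{j+1},$$
$$(1-z\zeta)(\Phi^j)'-2jz\Phi^j=-j(z-1)(1-z\zeta)\Phi^{j+1}.$$
Take the coefficient of $\zeta^{s-j}$ and multiply by $(z-1)^{j-1}$ to obtain
$$(s-j+1)b_{j-1,s+1}-(s+j)b_{j-1,s}=j(b_{j,s+1}-b_{j,s}),$$
$$(s-j+1)b_{j-1,s+1}-(s+j)z\,b_{j-1,s}=-j(b_{j,s+1}-z\,b_{j,s}).$$
After multiplication by $(j-1)!\sqrt{(s-j)!/(s+j)!}$, these read $\tilde\xi_j-\tilde\eta_j^0=\xi_j-\eta_j^0$ and $\tilde\xi_j-\tilde\eta_j^1=-(\xi_j-\eta_j^1)$. ∎

**Proof of Proposition 2.1.** Fix $i$ and put
$$a_j':=c_{j,s+1}(i)^2,\qquad a_j:=\tfrac12\{c_{j,s}(i)^2+c_{j,s}(i+1)^2\},$$
$$B_j:=\frac{(s+j+1)a_j'-(s-j)a_j}{2j+1},\qquad \tilde B_{j+1}:=\frac{(s+j+1)a_j-(s-j)a_j'}{2j+1}.$$
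Then $\tilde B_{s+1}=0$, and
$$a_j+a_j'=B_j+\tilde B_{j+1},\qquad s\,a_j'-(s+1)a_j=jB_j-(j+1)\tilde B_{j+1}. \tag{13}$$
Squaring the two relations in (11) and averaging them gives
$$B_j-\tilde B_j=\eta_j^1\tilde\eta_j^1-\eta_j^0\tilde\eta_j^0,\qquad 1\le j\le s. \tag{14}$$
Let $\omega_j:=j-(-1)^{j-p}p$, so that $\omega_p=0$. By (13) and (14),
$$\begin{aligned}\sum_{j=p}^s\big\{s\,a_j'-(s+1)a_j-(-1)^{j-p}p\,(a_j+a_j')\big\}&=\sum_{j=p}^s(\omega_jB_j-\omega_{j+1}\tilde B_{j+1})\\&=\sum_{j=p+1}^s\omega_j(B_j-\tilde B_j)=\Psi_s(i+1)-\Psi_s(i).\end{aligned}$$
Summing over $1\le i\le n-s$ and using (1) proves (2).

For the bound, write $c_j=c_{j,s}(i)$ and note that
$$\sqrt{\frac{s^2-j^2}{4j^2-1}}\,|c_{j-1}c_j|\le\frac s2\Big(\frac{c_{j-1}^2}{2j-1}+\frac{c_j^2}{2j+1}\Big).$$
For $j\ge p$ we have $\omega_j\ge0$ and $\omega_j+\omega_{j+1}=2j+1$. Hence each $c_j^2$ with $j\ge p$ receives total weight at most $s/2$. ∎

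The next lemma is a form of the generalized Wielandt inequality (see [8]). We include a short proof.

**Lemma A.2.** *Let $A$ and $A'$ be $2\times2$ covariance matrices with positive diagonals and correlations $r$ and $r'$. Suppose that $\alpha A\le A'\le\beta A$ as quadratic forms, with $\alpha>0$. If $A$ is singular, then $r=r'=\pm1$. Otherwise $r,r'\in(-1,1)$ and*
$$|\operatorname{artanh}r'-\operatorname{artanh}r|\le\tfrac12\log(\beta/\alpha).$$

**Proof.** The two matrices have the same kernel, so they are proportional if $A$ is singular. Otherwise, let $\ell_1,\ell_2\in[\alpha,\beta]$ be the eigenvalues of $A^{-1}A'$. By the arithmetic–geometric mean inequality,
$$\cosh\Big(\frac12\log\frac{\ell_1}{\ell_2}\Big)=\frac{A_{22}A'_{11}+A_{11}A'_{22}-2A_{12}A'_{12}}{2\sqrt{\det A\,\det A'}}\ge\frac{1-rr'}{\sqrt{(1-r^2)(1-r'^2)}}.$$
The right-hand side equals $\cosh(\operatorname{artanh}r'-\operatorname{artanh}r)$. ∎

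**Proof of Corollary 2.1.** We have $U_{s+1}\le T_{s+1}$ and $U_s^\circ\le T_s^\circ$. By Proposition 2.1, the remainder in (2) is at most $s(T_s-T_s^\circ)$. Hence
$$(s-p)T_{s+1}\le(s+1+p)T_s^\circ+s(T_s-T_s^\circ)\le(s+1+p)T_s .$$
Since $\Pi(m+1)/\Pi(m)=(s+1+p)/(s-p)$, iteration gives the upper bound.

A residual sum of squares cannot decrease when a point is added to the box. Let $i_0$ minimize $\|\mathcal E_i^{(s)}\|$. Compare box $i$ of size $s+1$ with box $i$ of size $s$ if $i<i_0$, and with box $i+1$ otherwise. This shows that the mean of the $\|\mathcal E_i^{(s+1)}\|^2$ is at least the mean of the $\|\mathcal E_i^{(s)}\|^2$ over $i\ne i_0$, which is at least their overall mean. The lower bound follows.

Finally, apply both bounds to every linear combination of the two samples. In the cross-multiplied form just proved, they hold also when the DFA vanishes. Lemma A.2 then gives the last claim. ∎

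**Proof of Theorem 3.1.** Take expectations in (2) with $n=s+1$. Only coefficients $c_{j,s}(i)$ with $j\ge p$ appear in $\Psi_s(i)$, and these are unchanged when a constant is added to $R$. So $\Psi_s(i)$ is a fixed quadratic form in $X_{i+1},\dots,X_{i+s-1}$, and its expectation does not depend on $i$. The same holds for the two forms in (1). This proves (5). The bivariate statement follows by applying (5) to the sum and to the difference of the two processes. ∎

**Proof of Theorem 3.2.** Write $h_s:=H_{loc}(s-1)$. Since $|h_s|\le p$, (4) gives $g_{s+1}/g_s\to1$ and, for $c>1$,
$$\log\frac{g_{\lfloor cs\rfloor}}{g_s}=\sum_{r=s}^{\lfloor cs\rfloor-1}\frac{1+2h_r}r+o(1). \tag{15}$$
The expected DFA is regularly varying with index $2H$ exactly when $g_s$ is regularly varying with index $1+2H$. If $\mu_{\mathcal E}(m)\to H/p$, then $h_s\to H$ by Theorem 3.1, and (15) gives regular variation.

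For the converse, observe that $(g_s\pm u_s)/2$ are the expected residual sums of squares of the even and odd parts of a box, in some order. Adding one point at each end of the box preserves its center, so it decreases neither sum. Thus
$$|u_{s+2}-u_s|\le g_{s+2}-g_s .$$
With $S_s:=g_s+g_{s+1}$, Theorem 3.1 turns this into $|h_{s+1}S_{s+1}-h_sS_s|\le p(S_{s+1}-S_s)$. Summing and using $|h_s|\le p$, we obtain
$$|h_r-h_s|\le2p\,(1-S_s/S_r),\qquad r\ge s .$$
If $g_s$ is regularly varying with index $1+2H$, this bound and (15) give
$$\limsup_{s\to\infty}|h_s-H|\le2p\,(1-c^{-1-2H}).$$
Letting $c\downarrow1$ shows that $h_s\to H$. Since $H>0$, (4) then implies $g_s/s\to\infty$.

By Theorem 3.1, it remains to prove that $u_{s+1}-u_s=o(g_s)$. Let $e:=\mathcal E_1^{(s+1)}$, and pad the two shorter walks with a zero to form $e^0:=(\mathcal E_1^{(s)},0)$ and $e^1:=(0,\mathcal E_2^{(s)})$. Each $e^\delta$ is the orthogonal projection of $(R_1,\dots,R_{s+1})$ onto a subspace of the range of $Q_{s+1}$. Hence $\mathrm E\|e-e^\delta\|^2=g_{s+1}-g_s$. Also,
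$$e^{0\top}W_{s+1}e^1=\mathcal E_1^{(s)\top}W_s\mathcal E_2^{(s)},\qquad \mathcal E_2^{(s)}-\mathcal E_1^{(s)}=Q_s(X_2,\dots,X_{s+1})^\top .$$
The Cauchy–Schwarz inequality now yields
$$|u_{s+1}-u_s|\le2\sqrt{g_{s+1}(g_{s+1}-g_s)}+\sqrt{s\,\mathrm{Var}(X_1)\,g_s}=o(g_s).\qquad ∎$$

**Proof of Lemma 3.1.** Take $z=e^{2\mathrm i\theta}$ and $R_{i+t}=e^{-\mathrm is\theta}z^t$. By the generating function of the Gegenbauer polynomials, (12) becomes
$$b_{j,s}=(2\mathrm i\sin\theta)^je^{\mathrm i(s-1)\theta}C^{(j+1)}_{s-1-j}(\cos\theta).$$
Hence $\xi_j=\mathrm i^jx_j$ and $\eta_j^0=\mathrm i^je^{-\mathrm i\theta}y_j$. Put $\tau_j:=\sqrt{(s-j+1)/(s+j)}$. For $p<j\le s$ we have $\tilde\xi_j=\tau_j\xi_{j-1}$ and $\tilde\eta^0_j=\eta^0_{j-1}/\tau_j$, so the first relation in (11) reads
$$\mathrm i\,(x_j-e^{-\mathrm i\theta}y_j)=\tau_jx_{j-1}-e^{-\mathrm i\theta}y_{j-1}/\tau_j. \tag{16}$$

Define $a_j$, $a_j'$, $B_j$ and $\tilde B_j$ as before, with squared moduli in place of squares. Then
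$$G_s=\sum_{j=p}^sa_j,\qquad G_{s+1}=\sum_{j=p}^sa_j',\qquad B_j=x_j^2-y_j^2 .$$
Apply (14) to the real and imaginary parts of $R$ and add the results. The right-hand side vanishes, because shifting the box multiplies every coefficient by $z$, and $|z|=1$. So $\tilde B_j=B_j$, and summing the second identity in (13) proves the first formula.

Let $D_j:=|x_j-e^{-\mathrm i\theta}y_j|^2$. By (16), for $p\le j<s$,
$$D_j-D_{j+1}=(1-\tau_{j+1}^2)x_j^2+(1-\tau_{j+1}^{-2})y_j^2=a_j'-a_j .$$
Also $D_s=a_s'$ and $a_s=0$. Summation gives $G_{s+1}-G_s=D_p$, which is the second formula. Finally, $G_s=sD_p-pB_p$. ∎

**Proof of Theorem 3.3.** By (1) and (5), $p-H_{loc}(m)$ is a positive multiple of
$$\sum_{j>p,\ j-p\text{ odd}}\big\{\mathrm E\,c_{j,s}(1)^2+\mathrm E\,c_{j,s+1}(1)^2\big\}.$$
By (12), $c_{s-1,s}$ and $c_{s,s+1}$ are nonzero multiples of $\Delta^{s-1}R$ and $\Delta^sR$. They have positive second moments for a nondegenerate process, and one of them appears in the sum. Hence $H_{loc}(m)<p$.

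By (12) again, $|\sum_t\phi_{j,s}(t)e^{\mathrm i\lambda t}|^2$ has exact order $\lambda^{2j}$ as $\lambda\to0$. For a sinusoid of frequency $\lambda\to0$, the term $j=p$ therefore dominates both expectations in (1), and $H_{loc}(m)\to p$.

The claimed lower bound is $-\kappa$, where $\kappa:=p/(4p+3)$. By (3), it suffices to prove it for each frequency. Lemma 3.1 gives $G_s+G_{s+1}=(2s+1)D_p-2pB_p$, so we must show that
$$(2s+1)D_p+(2p+3)B_p\ge0. \tag{17}$$

*Case 1: $s=p+1$.* Here $x_p=2(p+1)y_p\cos\theta$, so $D_p\ge y_p^2\ge-B_p$. As $2s+1=2p+3$, this is (17). Equality holds at $\lambda=\pi$, which proves that the bound is attained.

*Case 2: $(2s+1)\sin\theta\ge2p+3$.* Then (17) follows from
$$D_p=\cos^2(\theta/2)(x_p-y_p)^2+\sin^2(\theta/2)(x_p+y_p)^2\ge|B_p|\sin\theta .$$

*Case 3: $s\ge p+2$ and $(2s+1)\sin\theta<2p+3$.* We show that $B_p\ge0$. Let $q:=(1-\sin\theta)/\cos\theta$. Then $0<q<\cos\theta$ and
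$$q^2=\frac{1-\sin\theta}{1+\sin\theta}\ge\frac{s-p-1}{s+p+2}=\tau_{p+2}^2\ge\tau_j^2,\qquad p+2\le j\le s .$$
Taking imaginary parts in (16), before and after multiplying by $e^{\mathrm i\theta}$, gives
$$y_{j-1}\sin\theta=\tau_j(x_j-y_j\cos\theta),\qquad \tau_jx_{j-1}\sin\theta=x_j\cos\theta-y_j .$$
Suppose that $x_j>0$ and $r_j:=y_j/x_j\in[0,q]$. Then $x_{j-1}>0$ and
$$0\le r_{j-1}=\tau_j^2\,\frac{1-r_j\cos\theta}{\cos\theta-r_j}\le\frac{\tau_j^2}q,$$
because the fraction increases with $r_j$ and equals $1/q$ at $r_j=q$.

Starting from $x_s>0$ and $y_s=0$, downward induction gives $x_{p+1}>0$ and $r_{p+1}\in[0,q]$. One more step gives $0\le r_p\le\tau_{p+1}^2/\tau_{p+2}$. With $l:=s-p\ge2$ and $l':=s+p+1$, we conclude that
$$r_p^2\le\frac{l^2}{l-1}\cdot\frac{l'+1}{l'^2}\le\frac{l+2}{l'-1}\le1 .$$
Thus $B_p\ge0$, and (17) holds. ∎

**Proof of Theorem 3.4.** Let $\beta:=\Pi(m')/\Pi(m)$ and $\varrho(\lambda):=G_{s'}(\lambda)/G_s(\lambda)$. This is the ratio $g_{s'}/g_s$ for a stationary sinusoid of frequency $\lambda$. By (4) and Theorem 3.3,
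$$\prod_{l=s}^{s'-1}\frac{l+1-\kappa}{l+\kappa}\le\varrho(\lambda)<\prod_{l=s}^{s'-1}\frac{l+1+p}{l-p}=\beta, \tag{18}$$
and $\varrho(\lambda)\to\beta$ as $\lambda\to0$. By continuity, the range of $\varrho$ on $(0,\pi]$ is an interval $[\alpha,\beta)$, and $L=\frac12\log(\beta/\alpha)$.

Let $A$ and $A'$ be the matrices $\big(\mathrm E(\mathcal E_{k_1,1}^\top\mathcal E_{k_2,1})\big)_{k_1,k_2}$ at sizes $s$ and $s'$. Applying (3) to linear combinations of the two processes gives $\alpha A\le A'\le\beta A$. If $A$ is nonsingular, the upper inequality is strict at every nonzero vector, so it holds with a constant smaller than $\beta$. By Lemma A.2, the pair of coefficients belongs to the stated set.

Conversely, let $(r,r')\in(-1,1)^2$ be in that set, and put $\vartheta:=\operatorname{artanh}r$ and $\vartheta':=\operatorname{artanh}r'$. Since $|\vartheta'-\vartheta|<L$, there are frequencies with $\varrho(\lambda_1)/\varrho(\lambda_2)=e^{2(\vartheta'-\vartheta)}$. Take independent stationary Gaussian sinusoids $Y_1$ and $Y_2$ at these frequencies, scaled so that $g_s(Y_1)/g_s(Y_2)=e^{2\vartheta}$. For the pair $(Y_1+Y_2,\,Y_1-Y_2)$,
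$$\rho_{\mathcal E}(m)=\frac{g_s(Y_1)-g_s(Y_2)}{g_s(Y_1)+g_s(Y_2)}=r,$$
and likewise $\rho_{\mathcal E}(m')=r'$. The two corner points are attained by pairs of the form $(X,\pm X)$.

We now prove (6). Since $\pi^{-1}\int_0^\pi G_s(\lambda)\,d\lambda=\operatorname{tr}Q_s=s-p$, we have $\alpha\le(s'-p)/(s-p)$. Therefore
$$L\ge\frac12\sum_{l=s}^{s'-1}\log\frac{l+1+p}{l+1-p}\ge\sum_{l=s}^{s'-1}\frac p{l+1}\ge p\log\frac{s'+1}{s+1}.$$
In the other direction, (18) and Bernoulli's inequality give
$$L\le\frac12\sum_{l=s}^{s'-1}\Big\{\log\Big(1+\frac{p+\kappa}{l-p}\Big)+\log\Big(1+\frac{p+\kappa}{l+1-\kappa}\Big)\Big\}\le(p+\kappa)\sum_{l=s}^{s'-1}\log\Big(1+\frac1{l-p}\Big).$$
The last sum equals $\log\{(s'-p)/(s-p)\}$. ∎

**Proof of Theorem 4.1.** Let $N:=n-m$. The constants $C$ below do not depend on $m$ or $n$.

*Step 1: second moments.* Define
$$v_x:=s^{-1/2}Q_s\big(e^{\mathrm ix(2t-m)/s}\big)_{t=0}^m .$$
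Then $W_sv_x=v_{-x}$, and Taylor's formula gives $\|v_x\|^2\le\min(1,|x|^{2p})$. Convergence of Riemann sums and the Legendre expansion $e^{\mathrm ixt}=\sum_l(2l+1)\mathrm i^l\mathsf j_l(x)P_l(t)$ [10, §10.60] give, locally uniformly,
$$v_y^*v_x\longrightarrow\sum_{l\ge p}(2l+1)\,\mathsf j_l(x)\mathsf j_l(y).$$
In particular $\|v_x\|^2\to G(x)$. We use the recurrences [10, §10.51]
$$(2l+1)\mathsf j_l=x(\mathsf j_{l-1}+\mathsf j_{l+1}),\qquad (2l+1)\mathsf j_l'=l\,\mathsf j_{l-1}-(l+1)\mathsf j_{l+1}.$$
By telescoping, they give
$$(-1)^pv_x^*W_sv_x\longrightarrow\sum_{l\ge p}(-1)^{l-p}(2l+1)\mathsf j_l(x)^2=x\,\mathsf j_{p-1}(x)\mathsf j_p(x)=\frac{xG'(x)}{2p}. \tag{19}$$

Put $d_s:=2f^*(0)(s/2)^{1+2H}$ and
$$w_s(x):=\frac{f(2x/s)}{2d_s\sin^2(x/s)}\,\mathbf 1\{|x|\le\pi s/2\}.$$
By (7), $w_s(x)\le C|x|^{-1-2H}$, and $w_s(x)\to|x|^{-1-2H}$ locally uniformly on $x\neq0$. The spectral representation, with $\lambda=2x/s$, gives
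$$\mathrm E(\mathcal E_{i+h}\mathcal E_i^\top)=d_s\int e^{2\mathrm ihx/s}\,v_xv_x^*\,w_s(x)\,dx. \tag{20}$$
The function $\min(1,|x|^{2p})|x|^{-1-2H}$ is bounded and integrable. By dominated convergence,
$$g_s\sim d_sI,\qquad I:=\int_{\mathbb R}G(x)|x|^{-1-2H}dx. \tag{21}$$
Theorem 3.2 now gives $p\mu_{\mathcal E}(m)\to H$. This step used only (7).

*Step 2: a quadratic form.* Let $M:=p\{(-1)^pW_s-\mu_{\mathcal E}(m)I_s\}$ and $Z:=\sum_{i=1}^N\mathcal E_i^\top M\mathcal E_i$. Then $\|M\|_{op}\le2p$, $\mathrm EZ=0$ and
$$\widehat H(m)-p\mu_{\mathcal E}(m)=Z/T_s .$$
Write $\mathcal E_i=\sum_j\chi_{i-j}\varepsilon_j$, where $\chi_j\in\mathbb R^s$ and $\sum_j\|\chi_j\|^2=g_s$. Then
$$Z=\sum_{j,l}A_{jl}\varepsilon_j\varepsilon_l,\qquad A_{jl}:=\sum_{i=1}^N\chi_{i-j}^\top M\chi_{i-l}.$$
By (20), convolution with $\chi$ has squared operator norm $\pi sd_s\operatorname{ess\,sup}_x\|v_x\|^2w_s(x)$. Also, $|A_{jj}|\le2pg_s$ and $\sum_j|A_{jj}|\le2pNg_s$. Hence
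$$\|A\|_{op}\le Csd_s,\qquad\sum_jA_{jj}^2\le CNd_s^2. \tag{22}$$

For the Frobenius norm, (20) gives
$$\|A\|_F^2=\pi Nsd_s^2\iint K(x-y)\,|v_y^*Mv_x|^2w_s(x)w_s(y)\,dy\,dx,\qquad K(t):=\frac1{\pi Ns}\Big|\sum_{h=1}^Ne^{2\mathrm iht/s}\Big|^2 .$$
The rescaled Fejér kernel $K$ has mass $1$ over a period of length $\pi s$. Its mass on $\epsilon\le|t|\le\pi s/2$ is $O(s/(N\epsilon))$, which tends to $0$. By (19), for $x\ne0$ the inner integral therefore tends to $\{xG'(x)/2-HG(x)\}^2|x|^{-2-4H}$. It is bounded by $C\min(1,|x|^{2p})|x|^{-1-2H}$, so
$$\|A\|_F^2\sim\pi Nsd_s^2J,\qquad J:=\int_{\mathbb R}\{xG'(x)/2-HG(x)\}^2|x|^{-2-4H}dx. \tag{23}$$
Here $J>0$, because $G$ has a zero of exact order $2p>2H$ at the origin.

*Step 3: the limit.* We use the following case of de Jong's theorem [3, Theorem 5.2]. For i.i.d. variables as in the statement, and finite symmetric matrices $A_n$ with zero diagonal and $\|A_n\|_{op}/\|A_n\|_F\to0$, the variable $\varepsilon^\top A_n\varepsilon/(\sqrt2\|A_n\|_F)$ is asymptotically standard normal.

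The diagonal part of $Z$ has mean zero. By (22) and (23), its variance is $o(\|A\|_F^2)$. For the off-diagonal part, the ratio of the two norms is $O(\sqrt{s/N})$. Restricting it to a large enough finite index set changes the form by $o(\|A\|_F)$ in $L^2$ and does not increase the operator norm. Hence
$$Z\big/\sqrt{2\pi Nsd_s^2J}\overset d\longrightarrow\mathcal N(0,1).$$
The same estimates with $M=I_s$ give $\mathrm{Var}(T_s)=O(Nsd_s^2)$, so $T_s/(Nd_sI)\to1$ in probability. Slutsky's lemma gives the stated limit, with variance $2\pi J/I^2=\sigma_\nu^2(H)$.

*Step 4: the value $5/44$.* Let $\nu=0$. By [14, Section 4 and the proof of Lemma 4.1], a process with autocovariance $\gamma$ has
$$g_s=\sum_{|h|<m}\frac{(m-|h|)(m+1-|h|)(m+2-|h|)}{m(m+1)(m+2)}\Big\{\frac{m^2+2m-3}{15}-\frac{h^2+3|h|(m+1)}{10}\Big\}\gamma(h). \tag{24}$$
Taking $\gamma(h)=\cos(2xh/s)$, using (3) and letting $s\to\infty$ gives
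$$\frac{G(x)}{x^2}=\frac4{15}\int_{-1}^1\varphi(|t|)e^{2\mathrm ixt}dt,\qquad\varphi(t):=(1-t)^3\big(1-\tfrac92t-\tfrac32t^2\big).$$
Integration by parts then gives
$$\frac{xG'(x)-G(x)}{x^2}=-\frac4{15}\int_{-1}^1|t|\,\varphi'(|t|)e^{2\mathrm ixt}dt .$$
By Fourier inversion and Parseval's identity,
$$\sigma_0^2(1/2)=\int_0^1t^2\varphi'(t)^2dt=\frac{225}4\int_0^1t^2(1-4t+4t^2-t^4)^2dt=\frac{225}4\cdot\frac1{495}=\frac5{44}.\qquad ∎$$

**Proof of Corollary 4.1.** By (1),
$$u_s^{[p]}+u_s^{[p+1]}=\mathrm E\,c_{p,s}(1)^2=g_s^{[p]}-g_s^{[p+1]}. \tag{25}$$
Add (25) at sizes $s$ and $s+1$, and eliminate the $u$'s with (5), applied for $p$ and for $p+1$. This gives (8), and polarization gives the bivariate version.

Identity (25) can also be written as
$$\frac{g_s^{[p+1]}}{g_s^{[p]}}=\frac{1-\mu_{\mathcal E}^{[p]}(m)}{1+\mu_{\mathcal E}^{[p+1]}(m)} .$$
Under (7), Step 1 above shows that these two correlations tend to $H/p$ and $H/(p+1)$. This proves (9).

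Now let $\gamma$ be absolutely summable with a positive sum. Then (7) holds with $H=1/2$. By (21), $g_s^{[p]}/s^2\to C_p\sum_h\gamma(h)$ for a constant $C_p$ that depends only on $p$. Formula (24) for white noise gives $C_2=1/15$, and (9) gives
$$\frac{C_{p+1}}{C_p}=\frac{(p+1)(2p-1)}{p(2p+3)} .$$
Hence $C_p=p/\{2(4p^2-1)\}$. If $\sum_h\gamma(h)=0$, add an independent white noise and use the additivity of $g_s$ to reach the same limit. Applying the result to the sum and to the difference of the two processes proves (10). ∎
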